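\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{asspt}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bk}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Quantitative CLTs with feature learning]{Quantitative CLTs and the $1/n$ Expansion for Deep Neural Networks that Learn Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a fully connected network of any fixed depth and of width $n$, trained from Gaussian initialization in the maximal update (feature learning) scaling. For bounded smooth non-linearities we prove that every joint cumulant of order $r$ of the trained outputs and feature kernels has an asymptotic expansion to all orders in $1/n$, starting at $n^{1-r}$. The estimates are uniform in the step size and include continuous time. They hold on every bounded time interval if the updates carry Gaussian noise of any fixed positive intensity, and on a short interval independent of $n$ if there is no noise. We deduce central limit theorems with rate $n^{-1/2}$ in total variation, in convex distance, and for the whole trained function, together with a matching lower bound in dimension one. The expansion also holds for every smooth tensor program, and hence for any fixed number of steps of plain gradient descent.
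\end{abstract}
\maketitle

\section{Introduction}

A neural network is trained from random parameters, so the function it learns is random. Before training, this randomness is well understood. The cumulants of the hidden layer kernels are ordered by powers of the inverse width \cite{RYH,Hanin}, and Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} turned that hierarchy into sharp central limit theorems. A main motivation for such results is to understand networks that learn features. In this article we prove both the hierarchy and the central limit theorems \emph{during training}, in the scaling where the features of every layer move by an amount of order one.

\begin{definition}[Network]
Fix $L,n_0,n\ge1$ and $\sigma:\R\to\R$. The parameters are $\theta=(W^1,\dots,W^L,v)$, with $W^1\in\R^{n\times n_0}$, $W^2,\dots,W^L\in\R^{n\times n}$ and $v\in\R^n$. The {\bf pre-activations} and the {\bf output} at $x\in\R^{n_0}$ are
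\[
z^1(x)=W^1x,\qquad z^\ell(x)=\frac1{\sqrt n}W^\ell\sigma(z^{\ell-1}(x)),\qquad f(x)=\frac1n\bk{v,\sigma(z^L(x))}.
\]
\end{definition}

\begin{definition}[Training]
Fix inputs $x_1,\dots,x_P$, a loss $\mathcal L(\theta)=\sum_a\mathcal L_a(f(x_a))$, a weight decay $\lambda\ge0$ and a temperature $\tau\ge0$. Let $\theta_0,\zeta_0,\zeta_1,\dots$ be independent standard Gaussian vectors. For a step size $\eta>0$ set
\begin{equation}\label{e:train}
\theta_{k+1}=(1-\lambda\eta)\theta_k-\eta\,n\nabla\mathcal L(\theta_k)+\sqrt{2\tau\eta}\,\zeta_k,\qquad \theta(t)=\theta_{\lfloor t/\eta\rfloor}.
\end{equation}
For $\eta=0$, let $\theta(t)$ solve $d\theta=-(n\nabla\mathcal L(\theta)+\lambda\theta)dt+\sqrt{2\tau}\,dB$ from $\theta_0$. We write $f_t$ and $z_t^\ell$ for the network with parameters $\theta(t)$.
\end{definition}

This is the {\bf maximal update parametrization} of Yang and Hu \cite{YH}. For $L=1$ it is the mean-field scaling of \cite{MMN}. At time zero, $\sqrt n f_0$ is the random network of \cite{FHMNP} without biases. For fixed $\eta>0$ the output $f_t(x)$ has a deterministic limit as $n\to\infty$ \cite{YH}, and the fluctuations around such limits were recently shown to be Gaussian \cite{Wen}. We ask:
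\begin{quote}
{\bf Question:} What is the law of a trained network of finite width, to all orders in $1/n$, and does the answer persist when the number of training steps is unbounded?
\end{quote}
There are three reasons for asking.
\begin{itemize}
\item Physicists describe feature learning by a dynamical mean-field theory in continuous time, and compute finite width effects from a formal series in $1/n$ around it \cite{BP22,BP23}. One would like to know that such a series exists.
\item The decay of the expected loss to its limit like $1/n$ is one of the basic scaling laws \cite{Bahri}.
\item For $\eta=0$ and $\lambda=\tau>0$, training is the Langevin dynamics of the Bayesian posterior with Gaussian prior and likelihood $e^{-n\mathcal L/\tau}$.
\end{itemize}

\subsection{Informal Overview of Results}
The first two results hold uniformly in the step size, including $\eta=0$.
\begin{enumerate}
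\item {\bf The $1/n$ expansion.} A joint cumulant of $r$ outputs or feature kernels equals $n^{1-r}(a_0+a_1n^{-1}+a_2n^{-2}+\cdots)$ to every order (Theorem \ref{t:exp}).
\item {\bf Quantitative CLTs.} The fluctuations around the infinite width limit, multiplied by $\sqrt n$, are within $Cn^{-1/2}$ of a Gaussian. This holds in dimension one, where we also prove a matching lower bound, in finite dimension, and in function space (Theorems \ref{t:one}--\ref{t:fun}).
\item {\bf Other architectures and optimizers.} The expansion and the finite-dimensional CLTs hold for every smooth tensor program of fixed length (Theorem \ref{t:prog}).
\end{enumerate}
For $\tau>0$ the time horizon is arbitrary. For $\tau=0$ we need either a short horizon, independent of $n$ and $\eta$, or a bounded number of steps. We do not treat noiseless gradient flow for long times or non-smooth activations, and we do not derive closed equations for the coefficients $a_j$.

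The proofs never use a description of the limit. They rest on three ideas.
\begin{itemize}
\item We deform one network of width $bn$ into $b$ independent networks of width $n$. For a suitable class of observables, indexed by trees, the change in expectation is $1/n$ times the expectation of another observable \emph{of the same class}. This identity can be iterated indefinitely.
\item The iteration needs a single a priori estimate: every tree vector has small entries. We derive it from a stability property of the linearized dynamics, with no dependence on the number of steps.
\item Backpropagation is not Lipschitz uniformly in $n$. Truncating it at height $\Lambda$ gives stability with constant $e^{C\Lambda}$, and we show that $\Lambda=o(\log n)$ suffices. The resulting loss $n^{o(1)}$ disappears because the expansion is known to all orders.
\end{itemize}

\subsection{Outline for Remainder of Article}
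Definitions are collected in \S\ref{s:def}, the results are stated in \S\ref{s:res}, and earlier work is discussed in \S\ref{s:rel}. In \S\ref{s:prep} we prove the expansion for a general class of Gaussian computations. It is applied to training in \S\ref{s:pf}.

\section{Assumptions and Definitions}\label{s:def}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell^q$ norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_q}$ for the Schatten norm and $\odot$ for the entrywise product. The mean of the entries of a vector $y$ is $\overline y$.

\begin{asspt}\label{a:main}
The function $\sigma$ is smooth and bounded, with bounded derivatives of all orders. Each $\mathcal L_a$ is smooth, with bounded derivatives of all orders $\ge2$. All inputs lie in a fixed ball $\mathbb U\subset\R^{n_0}$, all times lie in $[0,T]$, and $0\le\eta\le1/(1+\lambda)$. Finally, one of the following holds:
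\begin{enumerate}
\item[(A)] $\tau>0$, and $T<\infty$ is arbitrary;
\item[(B)] $\tau=0$ and $T\le T_0$, where $T_0>0$ is given by Proposition \ref{p:tail} and depends only on $L,\sigma,\lambda,\mathbb U$ and $\mathcal L_1,\dots,\mathcal L_P$.
\end{enumerate}
\end{asspt}

This covers $\tanh$ with the square or logistic loss. No non-degeneracy of the data is required.

\begin{definition}[Statistics]
A {\bf statistic} is an output $f_t(x)$, or an average
\[
\frac1n\sum_{i=1}^n\varphi\big(z^\ell_{t,i}(x),z^\ell_{t',i}(x')\big),
\]
where $\varphi$ is bounded with all its derivatives. The choice $\varphi=\sigma\otimes\sigma$ gives the feature kernels.
\end{definition}

We also use a version of the tensor programs of \cite{YH}.

\begin{definition}[Programs]\label{d:prog}
A {\bf program} consists of a finite subset $\mathcal C$ of a Euclidean space and a finite ordered list of nodes. Its {\bf data} at width $n$ are vectors $\xi(c)\in\R^n$ and matrices $\Xi(c)\in\R^{n\times n}$, for $c\in\mathcal C$, and a symmetric matrix $S$ with non-negative entries. Each node $\alpha$ defines $X_\alpha\in\R^n$ in one of four ways, independent of $n$:
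\begin{enumerate}
\item[(I)] $X_\alpha=\xi(c)$ for some $c\in\mathcal C$;
\item[(L)] $X_\alpha$ is a linear combination of earlier nodes;
\item[(N)] $X_\alpha$ is a smooth function $\psi_\alpha$ of some earlier nodes, its parents, applied entrywise;
\item[(M)] $X_\alpha=M_\alpha X_{\alpha^-}$, where $M_\alpha$ is $\Xi(c)$, $\Xi(c)^\top$ or $S$, and the parent $\alpha^-$ is an earlier node of type (N).
\end{enumerate}
Let $\omega=(\omega_i,\omega_{ij})_{i,j\le n}$ be independent standard Gaussian vectors in the space containing $\mathcal C$. The {\bf execution with profile $S$} uses the data
\[
\xi(c)_i=\bk{c,\omega_i},\qquad \Xi(c)_{ij}=\sqrt{S_{ij}}\,Y(c)_{ij},\qquad\text{where } Y(c)_{ij}=\bk{c,\omega_{ij}}.
\]
The {\bf standard execution} has $S_{ij}=1/n$, so that $Sy=\overline y\,\one$.
\end{definition}

\section{Main Results}\label{s:res}

\subsection{Notation and Setting for Main Results}
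Assumption \ref{a:main} is in force in \S\S\ref{s:cum}--\ref{s:fun}. Constants may depend on $L,\sigma,\lambda,\tau,T,\mathbb U$, the losses, the functions $\varphi$, and the integers $r,k$ below. They do not depend on $n$, on $\eta$, or on the times and inputs at which the statistics are evaluated. Joint cumulants are denoted by $\kappa$, so $\kappa(F)=\E F$.

\subsection{The expansion}\label{s:cum}

\begin{thm}\label{t:exp}
Let $F_1,\dots,F_r$ be statistics. There are numbers $a_j=a_j(F_1,\dots,F_r)$, depending on $\eta$ but not on $n$, such that for every $k\ge1$ and all $n\ge1$,
\begin{equation}\label{e:exp}
\Big|\,n^{r-1}\kappa(F_1,\dots,F_r)-\sum_{j=0}^{k-1}\frac{a_j}{n^j}\Big|\le\frac C{n^k},\qquad \max_{j<k}|a_j|\le C.
\end{equation}
As $\eta\to0$, each $a_j$ converges to its value at $\eta=0$.
\end{thm}

We set
\[
F^\infty=a_0(F),\qquad Z_n(F)=\sqrt n\,(F-F^\infty),\qquad \Sigma(F,F')=a_0(F,F').
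\]
\begin{itemize}
\item[(a)] For $\eta>0$, $F^\infty$ is the limit in probability of $F$, and so it is the limit of \cite{YH}. The last assertion of the theorem says that the small step limit commutes with the large width expansion at every order.
\item[(b)] By \eqref{e:exp}, every mixed moment of the $F_i-F_i^\infty$ has an expansion in $1/n$, and those of order $2k$ are $O(n^{-k})$. By Taylor's formula, $\E\,h(F_1,\dots,F_r)$ has an expansion to all orders whenever $h$ is smooth with polynomially bounded derivatives. In particular the expected training loss is $\mathcal L^\infty+b_1n^{-1}+b_2n^{-2}+\cdots$, and likewise for a test loss.
\end{itemize}

\subsection{One-dimensional bounds}
Let $d_{TV}$ and $\mathbf W_1$ be the total variation and $1$-Wasserstein distances.

\begin{thm}\label{t:one}
Let $F$ be a statistic with $\Sigma=\Sigma(F,F)>0$, and let $Z\sim\mathcal N(0,\Sigma)$.
\begin{enumerate}
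\item[\bf(1)] With $C$ depending also on a lower bound for $\Sigma$,
\[
\max\{d_{TV}(Z_n(F),Z),\,\mathbf W_1(Z_n(F),Z)\}\le Cn^{-1/2}.
\]
\item[\bf(2)] If $a_1(F)\ne0$ or $a_0(F,F,F)\neq0$, then both distances are at least $cn^{-1/2}$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{thm}

For the output at $t=0$, $\Sigma$ is the variance of the usual infinite width Gaussian process. Both coefficients in (2) then vanish by symmetry, in agreement with the rate $n^{-1}$ of \cite{FHMNP}. Training breaks this symmetry. For example, take $L=1$, $\lambda=0$, the logistic function $\sigma$, one input $x_1=0$ and $\mathcal L_1(f)=-f$. For $x\ne0$, $f_t(x)$ is an average of independent copies of $(V+t/2)\sigma(V')$, with $V,V'$ independent centered Gaussians. The third cumulant of this variable is $\frac{3t}2\Var(V)\Var(\sigma(V'))$, which is positive for $t>0$.

\subsection{Finite-dimensional bounds}
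Let $d_c(X,Y)$ be the supremum of $|\mathbb P(X\in B)-\mathbb P(Y\in B)|$ over convex Borel sets $B$.

\begin{thm}\label{t:fin}
Let $F_1,\dots,F_r$ be statistics such that $\Sigma=(\Sigma(F_i,F_j))_{i,j}$ is invertible, and let $Z\sim\mathcal N(0,\Sigma)$. Then
\[
d_c\big((Z_n(F_i))_{i\le r},Z\big)\le Cn^{-1/2},
\]
where $C$ depends also on a lower bound for the smallest eigenvalue of $\Sigma$.
\end{thm}

\subsection{Functional bounds}\label{s:fun}
Let $\mathbb H$ be the $L^2$ space of a probability measure on $[0,T]\times\mathbb U$. For random elements of $\mathbb H$, let $d_2(X,Y)$ be the supremum of $|\E h(X)-\E h(Y)|$ over $h\in C^2(\mathbb H)$ with $\|\nabla h\|_{\mathbb H}\le1$ and $\|\nabla^2h\|_{HS}\le1$. Compared with \cite{FHMNP} we also bound the gradient, because the means differ here.

\begin{thm}\label{t:fun}
There is a centered Gaussian element $Z$ of $\mathbb H$ with covariance kernel $\Sigma(f_t(x),f_{t'}(x'))$, and
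\[
d_2\big(\sqrt n\,(f-f^\infty),Z\big)\le Cn^{-1/2}.
\]
\end{thm}

\subsection{Programs of fixed length}

\begin{thm}\label{t:prog}
Fix a program in which every $\psi_\alpha$ is polynomially bounded with all its derivatives. Let $F_i=\overline{X_{\alpha_i}}$ in the standard execution. Then \eqref{e:exp} and the conclusions of Theorems \ref{t:one} and \ref{t:fin} hold, with constants depending on the program.
\end{thm}

By \eqref{e:prog} below, this includes any fixed number of steps of \eqref{e:train} with $\tau=0$, and it allows unbounded smooth activations such as GELU.

\section{Related Work}\label{s:rel}

At initialization, expansions in $1/n$ are developed in \cite{RYH,Hanin} and quantitative CLTs in \cite{BT,FHMNP,Trevisan}. These works use that each layer is Gaussian given the previous ones, a property which training destroys.

For one hidden layer, CLTs during training are proved in \cite{SS,CRBV}. For particle systems of that type, weak expansions and cumulant bounds are obtained in \cite{CST,Duer}. Fluctuations of multilayer networks whose hidden sums are normalized by $1/n$ are studied in \cite{PN}. In these models the particles interact through averages, and there is no random matrix of order one acting in both the forward and the backward pass.

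For deep networks in the present scaling, the limit over a fixed number of steps is due to \cite{YH}, and deep linear networks are treated in \cite{CCFF}. Quantitative limit theorems for computations of bounded length appear in \cite{AMT,Mosig,AD} and, for residual networks, in \cite{CCM}. The closest rigorous result is the CLT of Wen, Bietti, Ghosh, Misiakiewicz and Wu \cite{Wen} for tensor programs of fixed length, which is proved by Gaussian conditioning. Our results go beyond it by giving all orders in $1/n$, the optimal rate in total variation, and estimates that do not depend on the number of steps. The perturbative picture in continuous time was predicted by Bordelon and Pehlevan \cite{BP23} using a formal saddle point expansion.

Several of our tools have earlier sources. Interpolating between a system and independent subsystems is the method of Guerra and Toninelli \cite{GT}. Parraud \cite{Parraud} iterates a Gaussian interpolation to expand traces of smooth functions of GUE matrices. The cumulant recursion \eqref{e:cum} is a form of the formula of Nourdin and Peccati \cite{NP10}, and our lower bound follows the idea of \cite{NP09}. Removing one coordinate is the cavity method; see \cite{BHX,CCM} for rigorous uses in iterative algorithms. Changes of measure for Langevin dynamics with Gaussian couplings were used by Ben Arous and Guionnet \cite{BG}.

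\section{Preparatory results}\label{s:prep}

\subsection{Stable programs}
Write a program as $X=\mathcal T(X)$, where $X=(X_\alpha)$ and $\mathcal T$ depends on the data. The Jacobian $J(X)$ of $\mathcal T$ is a strictly lower triangular block matrix. Data are {\bf $A$-bounded} if $|\xi(c)|\le A\sqrt n$, $\|\Xi(c)\|\le A$ and $S_{ij}\le A/n$ for all $c,i,j$. Let $\mathcal X_A$ be the convex hull of the solutions $X$ for all $A$-bounded data. Put
\[
N(\omega)=n^{-1/2}\max_{c\in\mathcal C}\big(|\xi(c)|+\|Y(c)\|\big).
\]

\begin{definition}\label{d:stable}
Fix $C_0\ge1$ and $\nu:\mathbb N\to\mathbb N$. For $K\ge2$, a program is {\bf $K$-stable} if there are weights $w_{\alpha\beta}\ge0$ with $\sum_\beta w_{\alpha\beta}\le1$ such that the following hold for all $n$ and $A$.
\begin{enumerate}
\item[(S1)] Nodes of type (N) have at most $C_0$ parents, $|c|\le C_0$ on $\mathcal C$, and $\E N\le C_0$.
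\item[(S2)] On $\mathcal X_A$, the entries of the vectors $\partial^I\psi_\alpha$, $0\le|I|\le A$, are bounded by $K^{\nu(A)}$.
\item[(S3)] If $\mathcal T$ has $A$-bounded data and $\bar J$ is the average of $J(X)$ over a segment in $\mathcal X_A$, then $\|((I-\bar J)^{-1})_{\alpha\beta}\|\le K^{\nu(A)}w_{\alpha\beta}$.
\end{enumerate}
\end{definition}

Throughout \S\ref{s:prep} we fix a $K$-stable program. Constants $C$ depend on $C_0$, $\nu$ and the bounded parameters of each statement. They do \emph{not} depend on $n$, on $K$ or on the number of nodes. We may assume that $\mathcal C$ contains a unit vector.

Write $\gamma'\to\gamma$ if $\gamma$ has type (N) or (M) and $\gamma'$ is a parent of $\gamma$, and let $\mathsf E_{\gamma\gamma'}$ be the indicator of this relation. Replace $w$ by the larger matrix $\sum_{i\ge0}(i+1)^{-2}(w\mathsf E/C_0)^iw$. Since $\sum_{a+a'=i-1}(a+1)^{-2}(a'+1)^{-2}\le C(i+1)^{-2}$, the new weights satisfy
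\begin{equation}\label{e:w}
\sum_\beta w_{\alpha\beta}\le2,\qquad \sum_{\gamma'\to\gamma}w_{\alpha\gamma}w_{\gamma'\beta}\le Cw_{\alpha\beta}.
\end{equation}
The {\bf response matrix} is $R=(I-J(X))^{-1}$, evaluated at the solution $X$. We shall use the cutoff
\[
\rho=\min\{1,(C_0+2-N)_+\}.
\]
It is $Cn^{-1/2}$-Lipschitz in $\omega$, and Gaussian concentration gives $\mathbb P(\rho\ne1)\le e^{-n/C}$.

\subsection{Trees}
Let $m$ divide $n$, and split the coordinates into $m$ classes of equal size. A vector is {\bf flat} if its entries depend only on the class. A matrix $D$ is flat if $nD_{ij}$ depends only on the classes of $i$ and $j$. These values are kept fixed as $n$ varies. Fix a flat profile $S$.

Let $\omega^{(1)},\omega^{(2)},\dots$ be independent copies of $\omega$. A {\bf replica} is the execution driven by $\sum_i\upsilon_i\omega^{(i)}$, for a finitely supported unit vector $\upsilon$.

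\begin{definition}
A {\bf leaf} is a flat vector, or a vector $\xi(c)$ or $\partial^I\psi_\alpha$, $|I|\geq0$, computed in some replica. An {\bf edge} is a flat matrix, a matrix $\Xi(c)$ or $R_{\alpha\beta}/w_{\alpha\beta}$ of some replica (with $0/0=0$), or the transpose of one of these. {\bf Trees} are the vectors obtained from leaves by entrywise products and multiplication by edges. A {\bf path} is a product of edges and of matrices $\diag(y)$ with $y$ a tree.
\end{definition}

A tree is a formula, which can be evaluated at every width divisible by $m$. It has {\bf complexity} at most $A$ if $A$ bounds $m$, the number of leaves and edges, the orders $|I|$, the values defining $S$ and the other flat objects, and the indices of the copies $\omega^{(i)}$ that it uses. If $\mathsf A$ is a path and $y$ is a tree, then $\mathsf Ay$ and $\mathsf A^\top y$ are trees.

Let $\rho_y$ be the product of the cutoffs of the replicas used by $y$, and set
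\[
\bk y=\rho_y\,\overline y.
\]
An {\bf observable} of complexity at most $A$ is an integral $\int\bk y\,\mu(dy)$. Here $\mu$ is a signed measure, independent of $n$ and of total mass at most $A$, on trees of complexity at most $A$ with common classes and profile.

A quantity is {\bf negligible} if, for all $q$ and $d$, its $L^q$ norm is at most $K^Cn^{-d}$. On $\{\rho_y>0\}$ the data of the replicas of $y$ are $C$-bounded, because $\Xi(c)$ consists of $m^2$ rescaled blocks of $Y(c)$. Hence $|y|\le(Kn)^C$ there. It follows that inserting a further cutoff changes $\bk y$ negligibly, and that terms in which a cutoff is differentiated are negligible. We use this without further comment.

\begin{lemma}\label{l:diff}
Let $\delta$ be a directional derivative with respect to the data of the replicas and the flat matrices in a tree $y$. Then $\delta y$ is a linear combination of vectors
\[
\mathsf A\,\delta\xi(c)\qquad\text{and}\qquad \mathsf A\,(\delta M)\,y',
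\]
where $M$ is $\Xi(c)$, $\Xi(c)^\top$, $S$ or a flat matrix of $y$. The paths $\mathsf A$ and trees $y'$ have bounded complexity and involve no new replicas or flat objects. The coefficients do not depend on $n$ or $\delta$, and their absolute values sum to at most $C$.
\end{lemma}

\begin{proof}
Differentiating $X=\mathcal T(X)$ and $R=(I-J)^{-1}$ gives
\begin{gather}
\delta X_\alpha=\sum_{\gamma\text{ of type (I)}}R_{\alpha\gamma}\,\delta X_\gamma+\sum_{\gamma\text{ of type (M)}}R_{\alpha\gamma}(\delta M_\gamma)X_{\gamma^-},\label{e:dX}\\
\delta(\partial^I\psi_\alpha)=\sum_{\alpha'\to\alpha}\partial_{\alpha'}\partial^I\psi_\alpha\odot\delta X_{\alpha'},\qquad
\delta R_{\alpha\beta}=\sum_{\gamma'\to\gamma}R_{\alpha\gamma}(\delta J_{\gamma\gamma'})R_{\gamma'\beta}.\notag
\end{gather}
Here $X_{\gamma^-}$ is a leaf, and $J_{\gamma\gamma'}$ is $M_\gamma$ or $\diag(\partial_{\gamma'}\psi_\gamma)$. The claim follows from the Leibniz rule and \eqref{e:w}.
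\end{proof}

\subsection{Trees have small entries}
Let $\Omega$ be the event that the cutoffs of all replicas under consideration are positive. We write $\Theta\prec a$ if $\|1_\Omega\Theta\|_{L^q}\le K^Cn^\varepsilon a$ for all $q$ and $\varepsilon>0$. This relation is preserved by products, by sums with deterministic weights, and by maxima over $n$ indices.

Fix a coordinate $j$ and let $\Pi=I-e_je_j^\top$. A superscript $\circ$ means that every matrix $M$ of the data has been replaced by $\Pi M\Pi$. Such quantities are measurable for the $\sigma$-field $\mathcal G$ generated by all the Gaussian variables except the matrix entries in row or column $j$. Set
\[
\Delta_\alpha=\Pi(X_\alpha-X^\circ_\alpha),\qquad m_\gamma=\Pi M_\gamma e_j.
\]
If $M_\gamma=S$, then $|m_\gamma|\le Cn^{-1/2}$. Otherwise $m_\gamma$ is a centered Gaussian vector, independent of $\mathcal G$, with covariance at most $CI/n$.

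\begin{lemma}\label{l:cav}
We have $|\Delta_\alpha|\le K^C$ on $\Omega$, and
\begin{equation}\label{e:cav}
\Big|\Delta_\alpha-\sum_{\gamma\text{ of type (M)}}R^\circ_{\alpha\gamma}m_\gamma X_{\gamma^-,j}\Big|\prec n^{-1/2},\qquad |\Delta_\alpha|_\infty\prec n^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar J$ be the average of the Jacobian of $\mathcal T^\circ$ over the segment from $X^\circ$ to $X$, and let $\bar R=(I-\bar J)^{-1}$. The blocks of $\bar J$ and $J^\circ$ commute with $\Pi$. Subtracting the equations for $X$ and $X^\circ$ and applying $\Pi$ gives $\Delta=\bar Rh$, where $h_\gamma=m_\gamma X_{\gamma^-,j}$ at nodes of type (M) and $h_\gamma=0$ elsewhere. By (S2) and (S3), $|\Delta_\alpha|\le K^C$ on $\Omega$.

The description of $m_\gamma$ above gives $|R^\circ_{\alpha\gamma}m_\gamma|_\infty\prec w_{\alpha\gamma}n^{-1/2}$, by conditioning on $\mathcal G$. Hence $|(R^\circ h)_\alpha|_\infty\prec n^{-1/2}$. Now use
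\[
\Delta-R^\circ h=\bar R(\bar J-J^\circ)R^\circ h.
\]
The non-zero blocks of $\bar J-J^\circ$ are diagonal and lie in rows of type (N). Off coordinate $j$, their diagonals have Euclidean norm at most $K^C\max_\beta|\Delta_\beta|\le K^C$. Since $R^\circ h$ vanishes at coordinate $j$, each component of $(\bar J-J^\circ)R^\circ h$ has norm $\prec n^{-1/2}$. Both claims follow from (S3).
\end{proof}

\begin{prop}\label{p:deloc}
Every tree $y$ satisfies $|y|_\infty\prec1$.
\end{prop}

\begin{proof}
We show by induction on $y$ that for each $j$ there is a $\mathcal G$-measurable vector $y^*$ with
\begin{equation}\label{e:ind}
y_j^*=0,\qquad |y-y^*|\prec1.
\end{equation}
This gives $|y_j|\prec1$ for each $j$. Hence it gives $|y|_\infty\prec1$, and then $|y^*|_\infty\prec1$ and $|y^*|\prec\sqrt n$.

For flat and Gaussian leaves take $y^*=\Pi y$. For the other leaves take $y^*=\Pi y^\circ$ and use (S2) and Lemma \ref{l:cav}. For a product take $y_1^*\odot y_2^*$ and use the bounds on the sup norms.

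For an edge $\mathsf B$ take $(\mathsf By)^*=\mathsf B^\circ y^*$, where $\mathsf B^\circ=\Pi\mathsf B\Pi$ if $\mathsf B$ is flat. As $\|\mathsf B\|\le K^C$ on $\Omega$, it is enough to show that $|(\mathsf B-\mathsf B^\circ)y^*|\prec1$. Let $V$ be $\mathcal G$-measurable with $V_j=0$. If $M$ is a flat or Gaussian edge, then $(M-M^\circ)V=(MV)_je_j$. Conditioning on $\mathcal G$ in the Gaussian case, we find
\[
|(M-M^\circ)V|\le\Theta|V|\quad\text{for some }\Theta\prec n^{-1/2}.
\]
This settles these edges. The same inequality holds with $M-M^\circ$ replaced by any block of $J-J^\circ$ or by its transpose: for rows of type (N) it follows from the second bound in \eqref{e:cav}. Therefore, by \eqref{e:w},
\[
|(R_{\alpha\beta}-R^\circ_{\alpha\beta})y^*|=\Big|\sum_{\gamma'\to\gamma}R_{\alpha\gamma}(J-J^\circ)_{\gamma\gamma'}R^\circ_{\gamma'\beta}y^*\Big|\prec\sum_{\gamma'\to\gamma}w_{\alpha\gamma}w_{\gamma'\beta}\le Cw_{\alpha\beta}.
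\]
For $R_{\alpha\beta}^\top$, transpose the identity $R-R^\circ=R^\circ(J-J^\circ)R$ and argue in the same way.
\end{proof}

\subsection{Covariances}
In this subsection $\omega$ stands for all the copies in use, and $\omega'$ for as many fresh ones. For observables $F,G$ with the same classes and profile define
\[
\Gamma(F,G)=n\int_0^1\big\langle(\nabla F)(t\omega+\sqrt{1-t^2}\,\omega'),\nabla G(\omega)\big\rangle\,dt.
\]
At each width, observables are bounded and Lipschitz. The Gaussian covariance formula and the chain rule give, for $h\in C^1$,
\begin{equation}\label{e:cov}
\Cov\big(F,h(G_1,\dots,G_r)\big)=\frac1n\sum_i\E\big[\Gamma(F,G_i)\,\partial_ih(G_1,\dots,G_r)\big].
\end{equation}
Take $h=\exp(\sum t_iG_i)$, divide by $\E h$, and extract the coefficient of $t_1\cdots t_r$. The result is
\begin{equation}\label{e:cum}
\kappa(F,G_1,\dots,G_r)=\frac1n\sum_{i=1}^r\kappa\big(\Gamma(F,G_i),(G_{i'})_{i'\ne i}\big).
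\end{equation}

\begin{lemma}\label{l:gamma}
Up to a negligible error, $\Gamma(F,G)$ is an observable of bounded complexity with the same classes and profile.
\end{lemma}

\begin{proof}
By Lemma \ref{l:diff}, and since $\mathsf A^\top\one$ is a tree, the gradients of $\overline y$ with respect to $\omega_i$ and $\omega_{ij}$ are combinations of
\[
n^{-1}y_{1,i}\;\upsilon\otimes c\qquad\text{and}\qquad n^{-1}\sqrt{S_{ij}}\,y_{1,i}\,y_{2,j}\;\upsilon\otimes c,
\]
respectively, where $y_1,y_2$ are trees. So $n$ times the inner product of two gradients is a combination, of bounded total mass, of the means
\[
\overline{y_1\odot y_1'}\qquad\text{and}\qquad\overline{y_1\odot y_1'\odot S(y_2\odot y_2')}.
\]
Substituting $t\omega+\sqrt{1-t^2}\,\omega'$ for $\omega$ turns replicas into replicas.
\end{proof}

\subsection{Changing the width}
We write $\E_n$ for expectation at width $n$. The next identity is the main step.

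\begin{prop}\label{p:double}
Let $y$ be a tree with $m$ classes, and let $b\ge2$ be an integer. There are observables $G_s$, $0<s<1$, with $bm$ classes and of complexity bounded in terms of $b$ and that of $y$, such that for all $n$ divisible by $m$,
\[
\E_n\bk y-\E_{bn}\bk y=\frac1n\int_0^1\E_{bn}G_s\,ds+\text{\rm negligible}.
\]
\end{prop}

\begin{proof}
Identify $\R^{bn}$ with $\R^b\otimes\R^n$ and let $\mathsf P=\one\one^\top/b$ on $\R^b$. Define a tree $y^s$ at width $bn$ as follows. Replace each flat vector $h$ by $\one\otimes h$, and each flat matrix $D$, the profile included, by
\[
D^s=\big((1-s)\mathsf P+sI\big)\otimes D.
\]
Then $y^0$ is $y$ at width $bn$. At $s=1$ all matrices are block diagonal, and $y^1$ consists of $b$ independent copies of $y$ at width $n$. The cutoff does not depend on $s$. So the left side is $\int_0^1\partial_s\E\bk{y^s}\,ds$, up to a negligible error.

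Call a flat vector \emph{odd} if it has the form $o\otimes h$ with $o\perp\one$. Each matrix $\partial_sD^s=(I-\mathsf P)\otimes D$ is a sum of boundedly many terms $\pi\pi'^\top/(bn)$, with $\pi,\pi'$ bounded and odd. Call a tree \emph{symmetric} if its profile and flat objects are invariant under permutations of the $b$ blocks. All trees and paths that Lemma \ref{l:diff} produces from $y^s$ are symmetric. If $y_1$ is symmetric, then $\E[\rho_{y_1}y_1]$ has the form $\one\otimes h$. Consequently
\begin{equation}\label{e:odd}
\E\bk{\pi\odot y_1}=0\qquad\text{for $\pi$ odd and $y_1$ symmetric.}
\end{equation}

We claim that $\partial_s\E\bk{y^s}$ is a combination, of bounded total mass and with coefficients independent of $n$, of terms
\begin{equation}\label{e:two}
\E\big[\bk{\pi\odot y_1}\bk{\pi'\odot y_2}\big]\quad\text{with $y_1,y_2$ symmetric},\qquad\text{and}\qquad\frac1{bn}\E\bk{y'},
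\end{equation}
up to $(1-s)^{-1/2}$ times a negligible error. This suffices. Indeed, by \eqref{e:odd} a term of the first kind is a covariance, and by \eqref{e:cov} and Lemma \ref{l:gamma} it equals $1/(bn)$ times the expectation of an observable, up to a negligible error.

By Lemma \ref{l:diff}, $\partial_s\overline{y^s}$ is a combination of terms
\[
\frac1{bn}\bk{y_1,(\partial_sD^s)y_2}\qquad\text{and}\qquad\frac1{bn}\sum_{i,j}\Big(\partial_s\sqrt{S^s_{ij}}\Big)\,Y(c)_{ij}\,y_{1,i}\,y_{2,j}.
\]
The former give terms of the first kind in \eqref{e:two}. In the latter, integrate by parts in $Y(c)_{ij}$. Since $|\partial_s\sqrt{S^s_{ij}}|\le C(1-s)^{-1/2}$, derivatives of the cutoff produce an error of the allowed size. The derivative moves each Gaussian matrix $\Xi(c')$ of each replica in the direction $\sqrt{S^s_{ij}}\,e_ie_j^\top$, multiplied by a bounded number $\bk{c,c'}\bk{\upsilon,\upsilon'}$. Apply Lemma \ref{l:diff} to $y_1$; the factor $y_2$ is treated in the same way. According as the differentiated matrix is $\Xi(c')$ or its transpose, we obtain
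\[
\frac1{2bn}\sum_{i,j}(\partial_sS^s_{ij})\,\mathsf A_{ii}\,y_{3,j}\,y_{2,j}\qquad\text{or}\qquad\frac1{2bn}\sum_{i,j}(\partial_sS^s_{ij})\,\mathsf A_{ij}\,y_{3,i}\,y_{2,j},
\]
with $\mathsf A$ a path and $y_3$ a tree.

In the first sum we may replace the diagonal of $\mathsf A$, inside the expectation, by the symmetric tree $\xi\odot\mathsf A\xi$. Here $\xi$ is a standard Gaussian leaf from a fresh copy of $\omega$. Decomposing $\partial_sS^s$ then gives terms of the first kind. In the second sum, the same decomposition gives terms
\[
\frac1{2bn}\;\overline{\pi\odot y_3\odot\mathsf A(\pi'\odot y_2)},
\]
which are of the second kind.
\end{proof}

\subsection{The expansion for stable programs}

\begin{thm}\label{t:stable}
Let $F_1,\dots,F_r$ be observables of complexity at most $A$, with the same $m$ classes and profile. There are numbers $a_j$ such that, for every $k\geq1$ and all $n$ divisible by $m$,
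\[
\Big|n^{r-1}\kappa(F_1,\dots,F_r)-\sum_{j<k}a_jn^{-j}\Big|\le K^Cn^{-k},\qquad\max_{j<k}|a_j|\le K^C,
\]
where $C$ depends only on $C_0,\nu,A,r,k$.
\end{thm}

\begin{proof}
By \eqref{e:cum}, Lemma \ref{l:gamma} and induction on $r$, it suffices to treat $r=1$. By linearity we may take $F_1=\bk y$. Put $a(n)=\E_n\bk y$. We prove the statement with the error $K^Cn^{-k+1/2}$, by induction on $k\ge0$, for all complexities at once. Using this with $k+1$ in place of $k$ gives the theorem.

The case $k=0$ follows from Proposition \ref{p:deloc}. Assume the statement for $k$, and apply it to the observables $G_s$ of Proposition \ref{p:double}. For each $b$ we obtain
\begin{equation}\label{e:rec}
a(n)-a(bn)=\sum_{j=1}^kd_{j,b}\,n^{-j}+O(K^Cn^{-k-1/2}),\qquad|d_{j,b}|\le K^C,
\end{equation}
with $C$ depending on $b$. Take $b=2$ and sum over the widths $2^in$. This shows that $a_\infty(n)=\lim_ia(2^in)$ exists and that
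\[
a(n)=a_\infty(n)+\sum_{j=1}^k\frac{d_{j,2}}{1-2^{-j}}\,n^{-j}+O(K^Cn^{-k-1/2}).
\]
Now apply \eqref{e:rec} with arbitrary $b$ at the widths $2^im$ and let $i\to\infty$. We get $a_\infty(bm)=a_\infty(m)$, so $a_\infty$ is constant. Taking $n=m$ in the last display bounds it by $K^C$.
\end{proof}

\section{Proof of the main results}\label{s:pf}

Until \S\ref{s:zero} we take $\eta>0$. All constants are uniform in $\eta$. An event holds {\bf with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-d})$ for every $d$.

\subsection{Training is a stable program}
For $\Lambda\ge2$ let $\chi(t)=\Lambda\chi_0(t/\Lambda)$. Here $\chi_0$ is smooth and odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le\chi_0'\le1$. We add the inputs appearing in the statistics to the training set, with zero loss; this does not affect the dynamics.

Let $Y_k=(Y_k^1,\dots,Y_k^{L+1})$ solve \eqref{e:train} with the gradient term removed, and let $\Xi^\ell_k=n^{-1/2}Y^\ell_k$ for $2\le\ell\le L$. Put $\eta_{kk'}=\eta(1-\lambda\eta)^{k-1-k'}\in[0,\eta]$. For $k\le T/\eta$ consider the following equations, where each sum runs over $k'<k$ and all inputs $a'$:
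\begin{equation}\label{e:prog}
\begin{aligned}
z^1_{ka}&=Y_k^1x_a-\textstyle\sum\eta_{kk'}\bk{x_a,x_{a'}}\,g^1_{k'a'},\qquad \phi^\ell_{ka}=\sigma(z^\ell_{ka}),\\
z^\ell_{ka}&=\Xi^\ell_k\phi^{\ell-1}_{ka}-\textstyle\sum\eta_{kk'}\,g^\ell_{k'a'}\odot S(\phi^{\ell-1}_{k'a'}\odot\phi^{\ell-1}_{ka}),\\
v_k&=Y_k^{L+1}-\textstyle\sum\eta_{kk'}\,u_{k'a'}\odot\phi^L_{k'a'},\qquad u_{ka}=\mathcal L_a'\big(S(\chi(v_k)\odot\phi^L_{ka})\big),\\
p^L_{ka}&=u_{ka}\odot\chi(v_k),\qquad g^\ell_{ka}=\sigma'(z^\ell_{ka})\odot\chi(p^\ell_{ka}),\\
p^{\ell-1}_{ka}&=(\Xi_k^\ell)^\top g^\ell_{ka}-\textstyle\sum\eta_{kk'}\,\phi^{\ell-1}_{k'a'}\odot S(g^\ell_{k'a'}\odot g^\ell_{ka}).
\end{aligned}
\end{equation}
If $S_{ij}=1/n$ and $\chi$ is replaced by the identity, this is exactly \eqref{e:train}. Indeed, $g^\ell_a=n\,\partial\mathcal L/\partial z_a^\ell$, and the components of $n\nabla\mathcal L$ are
\begin{equation}\label{e:grad}
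\sum_ag_a^1x_a^\top,\qquad n^{-1/2}\sum_ag_a^\ell(\phi_a^{\ell-1})^\top,\qquad\sum_au_a\odot\phi_a^L.
\end{equation}
With $\chi$ present and $S_{ij}=1/n$, it is the recursion \eqref{e:train} with the truncated vectors inserted in \eqref{e:grad}. We call this the truncated dynamics.

We read \eqref{e:prog} as a program. Its data are $S$, the $\Xi^\ell_k$, and the columns of $Y^1_k$ and $Y_k^{L+1}$. Each scalar function and each product of two vectors is a node of type (N). A term $y\odot S(y'\odot y'')$ uses three nodes, which we call \emph{two-time} nodes of step $k$. The remaining nodes are \emph{one-time} nodes, and there are boundedly many of them per step. Each truncated statistic is the mean of a further terminal node of type (N), namely $\chi(v_k)\odot\phi^L_{ka}$ or $\varphi(z^\ell_{ka},z^\ell_{k'a'})$.

\begin{prop}\label{p:stable}
This program is $e^\Lambda$-stable, with $C_0$ and $\nu$ independent of $\eta$ and $\Lambda$.
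\end{prop}

\begin{proof}
The entries of $Y_k$ have variance at most $1+2\tau T$. Summation by parts and Doob's inequality give $\E\max_k\|Y_k^\ell\|\le C\sqrt n$. This proves (S1).

Take $A$-bounded data, and let $C$ depend on $A$. We repeatedly use
\begin{equation}\label{e:S}
|S(y'\odot y'')|_\infty\le A|y'||y''|/n.
\end{equation}
It gives $|u_{ka}|_\infty\le C(1+|v_k|/\sqrt n)$, so $|v_k|\le C\sqrt n$ by Gronwall's lemma. Descending through the layers, we obtain
\begin{equation}\label{e:apriori}
|v_k|,\ |p^\ell_{ka}|,\ |g^\ell_{ka}|\le C\sqrt n,\qquad|u_{ka}|_\infty\le C.
\end{equation}
These bounds also hold without truncation. Thus every factor of a product node has Euclidean norm at most $C\sqrt n$ and entries at most $C\Lambda$. The nodes $\phi$, $\sigma'(z)$, $u$ and $S(\cdot)$ have entries at most $C$. These constraints are convex, so they hold on $\mathcal X_A$, and (S2) follows.

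For (S3), consider the linear system $\delta X=\bar J\,\delta X+h$, with a source $h$ at one node $\beta$ of step $k_0$. Let $V_k$ collect the variations of the one-time nodes of step $k$. For $k>k_0$,
\begin{equation}\label{e:volt}
V_k=\eta\sum_{k_0\le k'<k}H_{kk'}V_{k'}.
\end{equation}
We claim that each $H_{kk'}$ is a sum of boundedly many terms
\begin{equation}\label{e:H}
\mathsf B\quad\text{or}\quad\mathsf B\diag(\mathsf z)\mathsf B',\qquad\|\mathsf B\|,\|\mathsf B'\|\le C,
\end{equation}
where $\mathsf z$ is the value, averaged over the segment, of a node $\chi(v_k)$ or $\chi(p^\ell_{ka})$.

To see this, note that by \eqref{e:S} the variation of a term $y\odot S(y'\odot y'')$ is obtained from $\delta y,\delta y',\delta y''$ by operators of norm at most $C$. So $\delta z_k$, $\delta\phi_k$ and $\delta v_k$ are obtained from the vectors $\eta V_{k'}$ by bounded operators. By \eqref{e:S} again, $|\delta u_{ka}|_\infty\le Cn^{-1/2}(|\delta v_k|+|\delta\phi^L_{ka}|)$, so the same is true of $\delta u_k$ and $\delta p_k^L$. The only unbounded contributions are $\chi(v)\odot\delta\phi^L$, whose effect on $u$ was just bounded, and the term $\chi(p^\ell)\odot\delta\sigma'(z^\ell)$ in $\delta g^\ell$. Both multiply a forward variation, and the backward recursion propagates $\delta g^\ell$ by bounded operators. This proves \eqref{e:H}.

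In particular $\|H_{kk'}\|\le C\Lambda$, and Gronwall's lemma gives $|V_k|\le\eta e^{C\Lambda}|V_{k_0}|$ for $k>k_0$. Chains of dependence within one step have bounded length, and the norms in each block row of $\bar J$ sum to at most $C\Lambda$. Hence $|V_{k_0}|\le\Lambda^C|h|$. There is an extra factor $\eta$ if $\beta$ is a two-time node, since it reaches the one-time nodes only through a coefficient $\eta_{k_0k'}$. For a one-time node $\alpha$ of step $k\ge k_0$ we have shown
\[
\|((I-\bar J)^{-1})_{\alpha\beta}\|\le e^{C\Lambda}\,\eta^{1\{k_0<k\}+1\{\beta\text{ is two-time}\}}.
\]
The powers of $\eta$ sum over $\beta$ to at most $C(1+T)^2$. The row of a two-time or terminal node is expressed through these rows by at most three applications of $\bar R=I+\bar J\bar R$. After normalizing the weights we obtain (S3).
\end{proof}

\subsection{The truncation is inactive}

\begin{prop}\label{p:tail}
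There is $T_0>0$ such that, under (A) or (B), the untruncated dynamics satisfies w.o.p.
\[
\max_{k,a,\ell}\big(|v_k|_\infty+|p^\ell_{ka}|_\infty\big)\le C(\log n)^{2/3}.
\]
\end{prop}

Only the original training inputs matter here. Put $\Lambda_*=(\log n)^{2/3}$. We start with three facts that hold with or without truncation.

First, by \eqref{e:grad} and \eqref{e:apriori}, on $\{\rho>0\}$ all $\theta_k$ lie in the convex set
\[
\mathcal B=\{\theta:\ \|W^\ell\|\le C_1\sqrt n\text{ for all }\ell,\ |v|\le C_1\sqrt n\}.
\]
On $\mathcal B$ the vectors $p^\ell_a,g^\ell_a$ have norm at most $C\sqrt n$ and are $C\sqrt n$-Lipschitz functions of $\theta$.

Second, $|v_k-Y_k^{L+1}|_\infty\le C$ on $\{\rho>0\}$. So w.o.p.\ $|v_k|_\infty+|p^L_{ka}|_\infty\le C\Lambda_*$ for all $k$ and $a$.

Third, divide $[0,T]$ into cells of length $n^{-4}$, and call the first step in a cell a \emph{grid step}. The drift has norm at most $Cn$ on $\mathcal B$, and the noise has dimension at most $Cn^2$. By the maximal inequality for Gaussian sums, w.o.p.\ $\theta_k$ moves by at most $C/n$ within every cell.

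\begin{proof}[Proof under (A)]
Fix $\ell<L$, an input $a$ and a coordinate $j$. Let $\mathsf w$ be column $j$ of $W^{\ell+1}$, and let $\theta^-$ be $\theta$ with $\mathsf w$ set to zero. Put $G=n\nabla\mathcal L$, and let $G^-(\theta)$ be $G(\theta^-)$ with its $\mathsf w$-component set to zero. Define
\[
\Upsilon(\theta)=n^{-1/2}\bk{\mathsf w,g_a^{\ell+1}(\theta^-)},\qquad \mathsf p_i(\theta)=1+\max_{i'\ge i}\max_{a'}|p^{i'}_{a'}(\theta)|_\infty.
\]
Let $\theta\in\mathcal B$. Since $\sigma$ is bounded, passing to $\theta^-$ changes each pre-activation vector by at most $C$ in Euclidean norm, and each output by at most $Cn^{-1/2}$. The backward recursion then shows that $g^i$ changes by at most $C\mathsf p_{\ell+1}(\theta)$ for $i>\ell$. The vector $p^\ell$ additionally loses its $j$th entry, and the forward vectors in layers up to $\ell$ are unchanged. With \eqref{e:grad}, this yields
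\begin{equation}\label{e:col}
|p^\ell_{a,j}(\theta)-\Upsilon(\theta)|\le C\mathsf p_{\ell+1}(\theta),\qquad|G(\theta)-G^-(\theta)|\le C\mathsf p_1(\theta).
\end{equation}

Let $\Lambda(k)=e^{\gamma k\eta}\Lambda_*$. Call step $k$ \emph{regular} if $\theta_k\in\mathcal B$ and $|p^i_{ka'}|_\infty\le\beta^{L-i+1}\Lambda(k)$ for all $i,a'$. The large constants $\beta$ and $\gamma$ are chosen in this order. Suppose that the three facts above hold and that some step is not regular. Take the first such step $k$, the largest layer $\ell$ at which the bound fails, and indices $a,j$ where it fails. If $\beta$ is large, then $\ell<L$, and \eqref{e:col} gives $|\Upsilon(\theta_k)|\ge2\Lambda(k)$. The function $\Upsilon$ is $C\sqrt n$-Lipschitz on $\mathcal B$. So for large $n$, if $k_0\le k$ is the grid step of the cell of $k$, the event
\[
E=\{\text{all steps before $k_0$ are regular},\ \theta_{k_0}\in\mathcal B,\ |\Upsilon(\theta_{k_0})|\ge\Lambda(k_0)\}
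\]
occurs. There are at most $Cn^5$ choices of $(k_0,\ell,a,j)$, so it remains to bound $\mathbb P(E)$.

Let $\mathbb Q$ be the law of the recursion \eqref{e:train} with $G^-$ in place of $G$. Under $\mathbb Q$, the column $\mathsf w_{k_0}$ is centered Gaussian with covariance at most $(1+2\tau T)I$, and is independent of $\theta^-_{k_0}$. Hence $\mathbb Q(E)\le2e^{-c\Lambda(k_0)^2}$, with $c$ independent of $\beta$ and $\gamma$.

Up to step $k_0$ we have $d\mathbb P/d\mathbb Q=e^{\mathsf M-\mathsf V/2}$. Here $\mathsf M$ is a $\mathbb Q$-martingale with conditionally Gaussian increments, whose predictable variation is
\[
\mathsf V=\frac\eta{2\tau}\sum_{k<k_0}|G(\theta_k)-G^-(\theta_k)|^2.
\]
By \eqref{e:col}, $\mathsf V\le C\beta^{2L}\Lambda(k_0)^2/(\tau\gamma)$ on $E$. Since $\E_{\mathbb Q}e^{2\mathsf M-2\mathsf V}=1$, the Cauchy--Schwarz inequality gives
\[
\mathbb P(E)^2\le\mathbb Q(E)\exp\big(C\beta^{2L}\Lambda(k_0)^2/(\tau\gamma)\big)\le2e^{-c\Lambda_*^2/2}
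\]
for $\gamma$ large. This is smaller than every power of $n$.
\end{proof}

\begin{proof}[Proof under (B)]
Assume $T\le1$, and use the constants for $T=1$. We work with the dynamics truncated at $\Lambda=(\log n)^{3/4}$, so that $K=e^\Lambda=n^{o(1)}$. With absolute values and exponentials taken entrywise, put
\[
U_k=|\chi(v_k)|+\sum_{\ell,a}|\chi(p^\ell_{ka})|,\qquad\mathcal E_k=\overline{\exp U_k},\qquad \mathsf e_k=\E[\rho\,\mathcal E_k].
\]
Fix $j$ and use the notation of Lemma \ref{l:cav}. By \eqref{e:dX}, $\rho\,\mathcal E_k$ is $K^Cn^{-1/2}$-Lipschitz in $\omega$. Gaussian concentration and the bound $|\Delta_\alpha|\le K^C$ give
\begin{equation}\label{e:E}
|\mathcal E^\circ_k-\mathsf e_k|\prec n^{-1/2}.
\end{equation}

Let $\ell<L$, let $\alpha$ be the node $g^{\ell+1}_{ka}$, and let $\mathsf m=\Pi\,\Xi_k^{\ell+1}e_j$. On $\Omega$, the sum in the last line of \eqref{e:prog} has bounded entries. By \eqref{e:cav},
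\[
|p^\ell_{ka,j}|\le|\bk{\mathsf m,X^\circ_\alpha}|+C+\sum_{\gamma\text{ of type (M)}}|\bk{\mathsf m,R^\circ_{\alpha\gamma}m_\gamma}|\,|X_{\gamma^-,j}|+\text{error},
\]
with an error $\prec n^{-1/2}$. By the moment bounds for Gaussian quadratic forms, $\bk{\mathsf m,R^\circ_{\alpha\gamma}m_\gamma}$ differs from its conditional mean given $\mathcal G$ by $\prec w_{\alpha\gamma}n^{-1/2}$. The conditional mean vanishes unless $M_\gamma=\Xi^{\ell+1}_{k_1}$ for some $k_1\le k$. For these \emph{forward} nodes it is at most $n^{-1}\|R^\circ_{\alpha\gamma}\|_{S_1}$ in absolute value, and $X_{\gamma^-}=\phi^\ell$ has bounded entries.

We bound these trace norms on $\Omega$. By \eqref{e:H}, $\|H_{kk'}\|_{S_q}\le C|\one+U^\circ_k|_q$ for all $q\ge1$. The same argument gives this bound, with $U^\circ_{k_1}$, for the map $H_\gamma$ from a source at a forward node $\gamma$ to $V_{k_1}$. Forward nodes of step $k$ therefore contribute at most $C$, by \eqref{e:apriori}. For $k_1<k$, \eqref{e:volt} shows that $R^\circ_{\alpha\gamma}$ is a block of
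\[
\sum_{r\ge1}\ \sum_{k_1<k_2<\dots<k_r<k}\eta^rH_{kk_r}H_{k_rk_{r-1}}\cdots H_{k_2k_1}H_\gamma.
\]
Apply H\"older's inequality with the first factor in $S_2$ and the other $r$ factors in $S_{2r}$. We have $|\one+U^\circ_k|\le C\sqrt n$ and $|\one+U^\circ_{k_i}|_{2r}^{2r}\le e\,(2r)!\,n\,\mathcal E^\circ_{k_i}$. As $\mathcal E^\circ\ge1$, the trace norm of the product of the $H$'s is at most
\[
nC^rr!\prod_{i=1}^r(\mathcal E^\circ_{k_i})^{1/2r}\le nC^r(r-1)!\sum_{i=1}^r\mathcal E^\circ_{k_i}.
\]
A given step belongs to at most $k^{r-1}/(r-1)!$ tuples $k_1<\dots<k_r$. Hence, for $T$ small,
\[
\sum_{\gamma\text{ forward}}\frac1n\|R^\circ_{\alpha\gamma}\|_{S_1}\le C+\sum_{r\ge1}C^rT^{r-1}\,\eta\sum_{k'<k}\mathcal E^\circ_{k'}\le C+C\eta\sum_{k'<k}\mathcal E^\circ_{k'}.
\]

Combining these estimates with \eqref{e:E}, and using $|v_{k,j}|+|p^L_{ka,j}|\le C(1+|Y^{L+1}_{k,j}|)$, we find that for each $k$ and $j$, w.o.p.,
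\begin{equation}\label{e:U}
U_{k,j}\le\Theta_{k,j}+C+C\eta\sum_{k'<k}\mathsf e_{k'}.
\end{equation}
Here $\Theta_{k,j}$ is a sum of boundedly many absolute values of conditionally Gaussian centered variables with bounded variance. Since $U_{k,j}\le C\Lambda$ always, for large $n$ this implies
\[
\mathsf e_k\le C_2\exp\Big(C_2\eta\sum_{k'<k}\mathsf e_{k'}\Big).
\]
If $2C_2^2T\le\log2$, then $\mathsf e_k\le2C_2$ for all $k$, by induction. This fixes $T_0$. By \eqref{e:U} and a union bound, w.o.p.\ $|U_k|_\infty\le\Lambda_*$ at all grid steps, and hence $|U_k|_\infty\le\Lambda_*+1<\Lambda$ at all steps. On this event $\chi$ acts as the identity, and the two dynamics agree.
\end{proof}

\subsection{Proof of Theorem \ref{t:exp} for $\eta>0$}
The following lemma removes the dependence on the truncation.

\begin{lemma}\label{l:remove}
Let $\Lambda_n=(\log n)^c$, and let $K(\Lambda)$ be increasing with $K(2\Lambda_n)=n^{o(1)}$. Suppose that for each $\Lambda$ the sequence $a^\Lambda(n)$ has an expansion as in Theorem \ref{t:stable}, with $K=K(\Lambda)$. Suppose also that $a^\Lambda(n)-a(n)=O(n^{-d})$ for every $d$, uniformly in $\Lambda\in[\Lambda_n,2\Lambda_n]$. Then $a(n)$ has an expansion to all orders in $1/n$. Its coefficients and error constants are bounded in terms of the constants in the hypotheses.
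\end{lemma}

\begin{proof}
Fix $k$, and let $n_*$ be a large power of two. The level $\Lambda_{2kn_*}$ lies in $[\Lambda_n,2\Lambda_n]$ for all $n\in[n_*,2kn_*]$. So there is a polynomial $Q_{n_*}$ of degree less than $k$ with
\[
|a(n)-Q_{n_*}(1/n)|\le Cn_*^{-k+1/2},\qquad n_*\le n\le2kn_*.
\]
Compare $Q_{n_*}$ and $Q_{2n_*}$ at the $k$ widths $2n_*,4n_*,\dots,2kn_*$. Inverting a fixed Vandermonde matrix shows that their coefficients of degree $j$ differ by $O(n_*^{j-k+1/2})$. This is summable over powers of two. So the polynomials converge to some $Q$, and $a(n)=Q(1/n)+O(n^{-k+1/2})$. Since $k$ is arbitrary, the lemma follows.
\end{proof}

Take $\Lambda_n=(\log n)^{3/4}$ and $K(\Lambda)=e^\Lambda$. For a statistic $F$ let $F^\Lambda=\bk{X_\alpha}$, where $\alpha$ is its terminal node in the standard execution. This is an observable with one class. By Proposition \ref{p:tail}, w.o.p.\ $F^\Lambda=F$ for all $\Lambda\ge\Lambda_n$. The Gronwall bound on $v_k$ gives $|F|+|F^\Lambda|\le C(1+N)$. Hence the cumulants of the $F_i$ and of the $F_i^\Lambda$ differ by $O(n^{-d})$. Proposition \ref{p:stable}, Theorem \ref{t:stable} and Lemma \ref{l:remove} now give \eqref{e:exp}. Bounded values of $n$ are covered by enlarging $C$. \qed

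\subsection{Proof of Theorems \ref{t:one}--\ref{t:fun} for $\eta>0$}\label{s:clt}
Put $\Gamma^\Lambda_{ij}=\Gamma(F_i^\Lambda,F_j^\Lambda)$. By Lemma \ref{l:gamma} and Theorem \ref{t:stable}, $n\Var\Gamma_{ij}^\Lambda$ has an expansion. The functions $F_i^\Lambda$, $\Lambda\in[\Lambda_n,2\Lambda_n]$, agree on an open set of overwhelming probability, and their gradients are bounded by $n^C$. So Lemma \ref{l:remove} applies to $a(n)=n\Var\Gamma^{\Lambda_n}_{ij}$, and shows that this sequence is bounded.

From now on take $\Lambda=\Lambda_n$, and set $\widetilde Z_i=\sqrt n(F_i^\Lambda-\E F_i^\Lambda)$. By \eqref{e:cov} and \eqref{e:exp}, $\E\Gamma_{ij}=\Sigma_{ij}+O(1/n)$. Therefore
\begin{equation}\label{e:stein}
\E[\widetilde Z_i\,h(\widetilde Z)]=\sum_j\E[\Gamma_{ij}\,\partial_jh(\widetilde Z)],\qquad\E(\Gamma_{ij}-\Sigma_{ij})^2\le\frac Cn.
\end{equation}
Moreover, w.o.p.\ $Z_n(F_i)-\widetilde Z_i$ equals a deterministic number of the form
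\begin{equation}\label{e:shift}
a_1(F_i)n^{-1/2}+O(n^{-3/2}),
\end{equation}
and the exceptional event contributes $O(n^{-d})$ to every moment. A shift of size $O(n^{-1/2})$ moves the Gaussian target by $O(n^{-1/2})$ in each of our distances. So it suffices to prove the upper bounds for $\widetilde Z$.

By Mehler's formula, $\E[\Gamma_{ij}\mid\omega]$ is the Malliavin--Stein matrix $\bk{-DL^{-1}\widetilde Z_i,D\widetilde Z_j}$. The standard bounds \cite[Theorem 5.2]{Nourdin}, \cite[Chapter 5]{NPbook}, \cite[Theorem 1.2]{NPY} and Jensen's inequality thus give
\begin{gather*}
d_{TV}(\widetilde Z,Z)\le2\Sigma^{-1}\E|\Gamma-\Sigma|,\qquad\mathbf W_1(\widetilde Z,Z)\le\Sigma^{-1/2}\E|\Gamma-\Sigma|\qquad(r=1),\\
d_c(\widetilde Z,Z)\le402\big(\lambda_{\min}(\Sigma)^{-3/2}+1\big)r^{41/24}\big(\E\|\Gamma-\Sigma\|_{HS}^2\big)^{1/2}.
\end{gather*}
With \eqref{e:stein}, this proves Theorem \ref{t:one}(1) and Theorem \ref{t:fin}.

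For Theorem \ref{t:fun}, note that neither the cutoff nor the truncated dynamics depends on the added inputs. So $\widetilde Z$ is defined as a field on $[0,T]\times\mathbb U$, and \eqref{e:stein} holds uniformly over pairs of points. The kernel $\Sigma$ is a uniform limit of covariance kernels with bounded traces. It therefore defines a positive trace class operator, and $Z$ exists. Take $Z$ independent of everything else and put $Z^s=\sqrt s\,\widetilde Z+\sqrt{1-s}\,Z$. As in \cite{BC}, differentiating in $s$ and integrating by parts gives
\[
\E h(\widetilde Z)-\E h(Z)=\frac12\int_0^1\E\bk{\nabla^2h(Z^s),\Gamma-\Sigma}_{HS}\,ds.
\]
By \eqref{e:stein}, the right side is $O(n^{-1/2})$.

For the lower bound let $r=1$ and $\Psi(u)=\E e^{iu\widetilde Z}$, with $|u|\le1$. By \eqref{e:stein}, $\Psi'(u)=-u\,\E[\Gamma e^{iu\widetilde Z}]$. Let $G$ be the observable given by Lemma \ref{l:gamma} for $\Gamma$, and let $\Gamma_2=\Gamma(G,F^\Lambda)$. Up to negligible errors, \eqref{e:cov} and \eqref{e:cum} give
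\[
\E[\Gamma e^{iu\widetilde Z}]=\E[\Gamma]\Psi(u)+\frac{iu}{\sqrt n}\E[\Gamma_2e^{iu\widetilde Z}],\qquad\E\Gamma_2=\frac{n^2}2\kappa(F,F,F).
\]
Also $\Var\Gamma_2\le K^C/n$, by Lemma \ref{l:gamma} and Theorem \ref{t:stable}. Hence
\[
\Psi'(u)=-\Big(u\Sigma+\frac{iu^2a_0(F,F,F)}{2\sqrt n}\Big)\Psi(u)+O(n^{-3/4}).
\]
Solving this equation and restoring the shift \eqref{e:shift}, we obtain
\begin{equation}\label{e:sin}
\E\sin(uZ_n(F))=\frac{e^{-\Sigma u^2/2}}{\sqrt n}\Big(u\,a_1(F)-\frac{u^3}6a_0(F,F,F)\Big)+O(n^{-3/4}).
\end{equation}
Under the hypothesis of Theorem \ref{t:one}(2), the bracket is non-zero for some $|u|\le1$. The function $\sin(u\,\cdot)$ is bounded and $1$-Lipschitz, and $\E\sin(uZ)=0$. This gives both lower bounds. \qed

\subsection{Continuous time}\label{s:zero}
Fix $n$. The drift in continuous time is locally Lipschitz, and the argument for \eqref{e:apriori} excludes explosion. So the Euler scheme \eqref{e:train}, driven by the increments of $B$, converges almost surely to the solution as $\eta\to0$, uniformly on $[0,T]$. The bound $|F|\le C(1+N)$ shows that all moments and cumulants converge as well.

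The coefficients $a_j$ are bounded uniformly in $\eta$. Any subsequential limit of them satisfies \eqref{e:exp} for $\eta=0$. An asymptotic expansion is unique, so the coefficients converge as $\eta\to0$. This completes the proof of Theorem \ref{t:exp}.

In particular $F^\infty$ and $\Sigma$ converge, and \eqref{e:sin} passes to the limit. The distances $d_{TV}$, $\mathbf W_1$ and $d_c$ to a non-degenerate Gaussian are lower semicontinuous under weak convergence, so their upper bounds pass to the limit too. For $d_2$, the fields $\sqrt n(f-f^\infty)$ converge in mean square in $\mathbb H$. The distance between the Gaussian targets is at most half the Hilbert--Schmidt distance of their covariances, by the interpolation in \S\ref{s:clt}, and this tends to zero by bounded convergence. \qed

\subsection{Proof of Theorem \ref{t:prog}}
We may assume that the nodes $\alpha_i$ have type (N). Truncate the program by applying $\chi$ to every argument of every $\psi_\alpha$. The number of nodes is fixed and all blocks of $J$ are bounded by a power of $\Lambda$. So the truncated program is $\Lambda$-stable.

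We claim that w.o.p.\ all nodes of the original program have entries at most $(\log n)^C$. We argue by induction on the node. The claim is clear for types (I), (L) and (N), and for multiplication by $S$. Let $M_\alpha$ be Gaussian, and let $\Lambda=(\log n)^C$ bound the earlier nodes w.o.p. Then w.o.p.\ $X_\alpha$ equals its value $X^\Lambda_\alpha$ in the program truncated at $\Lambda$. On $\{\rho>0\}$ we have $|X^\Lambda_\alpha|\le\Lambda^C\sqrt n$, so exchangeability gives $|\E[\rho X^\Lambda_{\alpha,j}]|\le\Lambda^C$. By \eqref{e:dX}, $\rho X^\Lambda_{\alpha,j}$ is $\Lambda^C$-Lipschitz in $\omega$. Gaussian concentration proves the claim.

Now take $\Lambda_n=(\log n)^c$ with $c$ large, and $K(\Lambda)=\Lambda$. The $F_i$ are bounded by polynomials in $n$ and $|\omega|$. Hence $F_i-F_i^\Lambda=O(n^{-d})$ in every $L^q$, for $\Lambda\in[\Lambda_n,2\Lambda_n]$. Theorem \ref{t:stable} and Lemma \ref{l:remove} give \eqref{e:exp}, and the finite-dimensional arguments of \S\ref{s:clt} apply unchanged. \qed

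\end{document}
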